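# Model Averaging Prediction without Knowing the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When all candidate models are misspecified, the best averaging weights depend on the loss function. This paper shows that the loss need not be known. We predict a conditional mean that lies in a known compact convex set, from i.i.d. data with sub-Gaussian errors, under Bregman divergences with smooth, strongly convex generators. Given arbitrary loss-specific procedures, we use $J$ validation observations to merge them into one nonrandomized prediction. Under every such divergence and against every benchmark class, its regret exceeds the largest regret of the procedures tailored to nearby divergences by at most $O(1/J)$. The constant depends on the divergence and the size of the neighborhood, but not on the procedures or the benchmark class.

We derive two consequences for scalar outcomes. First, for averaging $M$ given predictions, with $M\to\infty$ and $\log M\le n$, there exists one prediction that is asymptotically minimax, with the exact constant, under all these divergences at once. Second, consider Lipschitz quasi-likelihood models with compact parameter spaces of bounded dimension. If their oracle risk dominates $M\log n/n$, one explicit prediction is asymptotically at least as good as the best weights under every Bregman divergence whose generator has a continuous positive second derivative.

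**Keywords:** Asymptotic optimality, Bregman divergence, Minimax regret, Model averaging, Omniprediction.

**JEL Classification:** C51, C52, C53

## 1 Introduction

Model averaging is usually justified by asymptotic optimality: the estimated weights predict as well as the best infeasible weights. Zhang and Liu (2023) establish this property for K-fold cross-validation when the candidates are misspecified quasi-likelihood models and the criterion is quadratic prediction risk. They close by asking for optimal averaging under other risks, such as Kullback–Leibler and Bregman divergences.

This question exposes a difficulty with the notion of optimality. The conditional mean is the best prediction under every Bregman divergence (Savage, 1971; Banerjee et al., 2005), so the target does not determine the loss. Under misspecification, however, the best approximation to the target does depend on the loss. Rankings of models change with it, and so do optimal weights (Elliott and Timmermann, 2004; Patton, 2020). The usual advice is to specify the loss first and tailor the procedure to it. A forecaster with many users cannot follow that advice.

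In this paper, we ask how much is lost by not knowing the loss. Our main result is a transfer theorem for i.i.d. data with sub-Gaussian errors and a conditional mean in a known compact convex set. Take any family of loss-specific procedures, which we call specialists. With $J$ further observations, we merge them into one nonrandomized prediction. Under each smooth, strongly convex Bregman divergence, this prediction inherits the regret guarantee of the specialists for nearby divergences, up to an additive $O(1/J)$. The cost is the same whether the benchmark consists of two models, all their weighted averages, or a nonparametric class.

Because the cost is additive and free of model complexity, the transfer can preserve leading constants as well as rates. We give two applications to scalar outcomes. First, when $M$ given predictions are averaged, with $M\to\infty$ and $\log M\le n$, there exists one prediction whose worst-case regret is $1+o(1)$ times the minimax regret under every smooth, strongly convex Bregman divergence. In this problem, knowing the loss has no first-order minimax value. Second, under compactness, Lipschitz and rate conditions, we answer the question of Zhang and Liu (2023) with one prediction for all divergences whose generators have continuous positive second derivatives. Constant weights cannot achieve this, and the weights in our prediction vary with the predictors.

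The proof has three parts. A Fourier expansion writes each smooth divergence as a mixture of nearby members of one countable menu. A penalized least squares iteration then matches each specialist on the menu under that specialist's own loss. Its steps are contractions, which prevents overfitting however many steps are taken. Finally, minimax regret is a convex function of the loss, which yields the exact constant.

Existing work on averaging under nonquadratic losses chooses different weights for each loss; see Zhang et al. (2016), Ando and Li (2017), Yu et al. (2024), and Wan et al. (2025). The minimax rate for convex aggregation under squared loss is due to Tsybakov (2003).

Prediction for many losses at once is called omniprediction (Gopalan et al., 2022). For binary outcomes, Okoroafor et al. (2025), Gibbs and Tibshirani (2025), and Noarov and Roth (2026) obtain root-$n$ guarantees, up to logarithms, for classes that include nonsmooth losses. Our architecture is that of Gibbs and Tibshirani. They train specialists for the elementary losses of Ehm et al. (2016) and then merge them. A root-$n$ merging cost, however, would overwhelm the $M/n$ regret available when $M$ is small relative to $\sqrt n$. In sequential prediction, fast regret bounds for families of losses are obtained by Frongillo et al. (2026), against constant forecasts, and by Liu et al. (2026), for mixable losses.

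The closest precedent for our Theorem 1 is Chernov and Vovk (2009). Their sequential algorithm for binary outcomes matches finitely many experts, each under its own mixable loss. The standard conversion to i.i.d. prediction gives a randomized rule, because a Bregman divergence need not be convex in the prediction. To our knowledge, neither the $O(1/J)$ transfer for arbitrary benchmark classes nor simultaneous minimaxity with the exact constant has appeared in this literature.

Several techniques are borrowed. Squared error is used as a potential as in Hébert-Johnson et al. (2018). Our dispersion penalties follow the ideas of Audibert (2007) and Lecué and Rigollet (2014). Park et al. (2022) use contraction to bound the complexity of a set of iterates. The Fourier mixture argument goes back to Barron (1993), and the pooling inequality extends one of Neyman and Roughgarden (2023) to unequal generators.

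Section 2 sets out the framework and Section 3 gives the procedure. Section 4 states its general properties, Section 5 applies them to model averaging, and Section 6 concludes. The Appendix contains all proofs.

## 2 Prediction framework

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $Y_i\in\mathbb R^d$. Let $\mu(x)=\mathrm E(Y\mid X=x)$ and $\varepsilon=Y-\mu(X)$. A prediction is a measurable function of $x$ with values in a known compact convex set $\mathcal S$ with nonempty interior. After rescaling, $\mathcal S\subset[0,1]^d$ and its diameter is at most one. We write $|\cdot|$ for the Euclidean norm.

A *generator* is a function $\phi$ that is twice continuously differentiable near $\mathcal S$ and has a positive definite Hessian on $\mathcal S$. Its divergence and risk are

$$
D_\phi(y,p)=\phi(y)-\phi(p)-\nabla\phi(p)^\top(y-p),\qquad
R_\phi(f)=\mathrm E\,D_\phi\{\mu(X_{n+1}),f(X_{n+1})\}.
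$$

The expectation is over the new observation only. Thus $R_\phi(\widehat f)$ is random when $\widehat f$ is estimated. The regret against a class $\mathcal F$ of predictions is

$$
\mathrm{Reg}_\phi(\widehat f;\mathcal F)=\mathrm E R_\phi(\widehat f)-\inf_{f\in\mathcal F}R_\phi(f). \tag{2.1}
$$

The best element of $\mathcal F$ may change with $\phi$, and $\mu$ need not belong to $\mathcal F$.

For $s>2+d/2$ and $A\ge1$, let $\Phi(s,A)$ consist of the generators with the following two properties. First, $\nabla^2\phi\succeq A^{-1}I$ on $\mathcal S$. Second, near $\mathcal S$, $\phi$ agrees with a periodic function $\sum_{\nu\in\mathbb Z^d}c_\nu e^{\mathrm i\nu^\top y}$ such that

$$
\sum_\nu(1+|\nu|^2)^s|c_\nu|^2\le A^2.
$$

We call a generator *smooth* if it belongs to some $\Phi(s,A)$. Multiplication by a cutoff function shows that this only requires Sobolev smoothness of order above $2+d/2$ near $\mathcal S$. For $d=1$, a Lipschitz second derivative suffices.

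For $0<\eta<1$, let $\mathcal N_\eta(\phi)$ be the set of generators $\chi$ satisfying

$$
(1-\eta)\nabla^2\phi\preceq\nabla^2\chi\preceq(1+\eta)\nabla^2\phi\quad\text{on }\mathcal S.
$$

Taylor's formula then gives $(1-\eta)D_\phi\le D_\chi\le(1+\eta)D_\phi$.

**Example 1.** Squared error has a smooth generator. So do the Bernoulli and multinomial Kullback–Leibler divergences, the Poisson deviance, and the QLIKE loss, provided that $\mathcal S$ lies in the interior of their domains. The outcome need not lie in $\mathcal S$, so binary outcomes are allowed.

**Example 2.** Constant weights cannot be optimal for all smooth generators. Let $X$ take two equally likely values. At the first, two candidates predict $(0,1/4)$ and $\mu=0$. At the second, they predict $(3/4,1)$ and $\mu=1$. Let $\phi''$ equal $h_1$ below $1/4$, equal $h_2$ above $3/4$, and be linear in between. Weight $w$ on the second candidate gives risk

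$$
\{h_1w^2+h_2(1-w)^2\}/64.
$$

For both $(h_1,h_2)=(1,2)$ and $(2,1)$, the minimum is $1/96$. For every $w$, the two risks sum to at least $3/128$. One of them is therefore at least $9/8$ times its minimum.

## 3 Merging by validation

A *menu* is a countable list of generators $\phi_k$, with integer levels $l_k\ge1$, such that

$$
l_k^{-1}I\preceq\nabla^2\phi_k\preceq I\quad\text{on }\mathcal S,\qquad \sum_ke^{-l_k}\le\frac12. \tag{3.1}
$$

One menu serves for all smooth generators. Let $\psi_1,\psi_2,\dots$ list the functions

$$
\pm|\nu|^{-2}\cos(\nu^\top y),\qquad \pm|\nu|^{-2}\sin(\nu^\top y),\qquad \nu\in\mathbb Z^d\setminus\{0\},
$$

in order of increasing $|\nu|$, with $\psi_2=-\psi_1$. Their Hessians have operator norm at most one. Let $(\chi_i,r_i)$, $i\ge1$, list the pairs in which $\chi_i$ is a finite rational combination of the $\psi_j$, $r_i$ is a positive rational, and $2r_iI\preceq\nabla^2\chi_i\preceq(1-r_i)I$ on $\mathcal S$. The *universal menu* is

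$$
\phi_{(i,j)}=\chi_i+r_i\psi_j,\qquad l_{(i,j)}=\lceil r_i^{-1}+i+2\log j\rceil. \tag{3.2}
$$

It satisfies (3.1), since $r_i\le1/3$.

Given a menu, the prediction is constructed in four steps.

**Step 1:** Set aside $J$ observations for validation. Let $P_J$ denote their empirical average, and put $\|g\|_J^2=P_J|g|^2$.

**Step 2:** For each item $k$, let $\widehat f_k$ be a specialist for $\phi_k$, computed from the other $n-J$ observations. Any procedure is allowed, including K-fold model averaging followed by refitting.

**Step 3:** Let $\Pi$ be Euclidean projection onto $\mathcal S$. Define, pointwise in $x$,

$$
T_kp=\Pi\Big[p+\frac{\nabla\phi_k(\widehat f_k)-\nabla\phi_k(p)}{2l_k}\Big],\qquad \gamma_k=\frac1{2l_k^2}. \tag{3.3}
$$

A state $(p,v)$ consists of a prediction and a penalty. Start at $(\widehat f_k,\gamma_kl_k^{14}/J)$, where $k$ is the first item. A *move* with item $k$ replaces $(p,v)$ by

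$$
\Big(T_kp,\ (1-\gamma_k)v+\gamma_k\Big\{\frac14\|\widehat f_k-p\|_J^2+\frac{l_k^{14}}J\Big\}\Big). \tag{3.4}
$$

**Step 4:** Evaluate states by

$$
CV(p,v)=\|Y-p\|_J^2+v. \tag{3.5}
$$

While some move lowers $CV$ by more than $1/J$, make the first such move on the list. Report the final $p$ as $\widehat Y$.

The procedure stops because $CV\ge0$. An item can be used only if $l_k^{12}/(2J)$ is below the initial value of $CV$. By (3.1), only finitely many specialists need to be computed.

When $d=1$, $T_kp$ lies between $p$ and $\widehat f_k$. The final prediction is then a weighted average of specialists, with weights that depend on $x$.

## 4 Theoretical properties

The general results need one assumption.

**Assumption 1.** *Almost surely, $\mu(X)\in\mathcal S$ and $\mathrm E\{\exp(u^\top\varepsilon)\mid X\}\le\exp(\sigma^2|u|^2/2)$ for all $u\in\mathbb R^d$, where $\sigma>0$ is fixed.*

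Assumption 1 allows bounded outcomes and heteroskedastic Gaussian errors with bounded variance. It imposes no smoothness on $\mu$ and no restriction on the distribution of $X$. Steps 3 and 4 do not use $\sigma$.

The first result matches each specialist under its own loss.

**Theorem 1.** *Let Assumption 1 hold. For any menu, any specialists and any $t>0$, with probability at least $1-e^{-t}$,*

$$
R_{\phi_k}(\widehat Y)\le R_{\phi_k}(\widehat f_k)+C\,\frac{l_k^{13}(1+t)^2}{J}\qquad\text{for all }k.
$$

*The constant $C$ depends only on $\sigma$.*

The order $1/J$ cannot be improved. Two items that both use squared loss already give the problem of aggregating two predictions, for which this is the minimax order (Tsybakov, 2003).

The next theorem passes from the menu to all smooth divergences. Suppose that a specialist $\widehat f_\chi$ is available for each generator $\chi$, with $\widehat f_{c\chi}=\widehat f_\chi$ for $c>0$.

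**Theorem 2.** *Let Assumption 1 hold, and use the universal menu with $\widehat f_k=\widehat f_{\phi_k}$. For every $\phi\in\Phi(s,A)$, every $\eta\in(0,1/2]$ and every class $\mathcal F$,*

$$
\mathrm{Reg}_\phi(\widehat Y;\mathcal F)\le\sup_{\chi\in\mathcal N_\eta(\phi)}\mathrm{Reg}_\chi(\widehat f_\chi;\mathcal F)+\frac CJ. \tag{4.1}
$$

*The constant $C$ depends only on $\sigma,\mathcal S,s,A$ and $\eta$.*

The merging steps use none of $\phi,s,A,\eta$ and $\mathcal F$. Any regret bound that loss-specific procedures satisfy uniformly on a neighborhood of $\phi$ therefore passes to one common prediction, with leading factor one.

We next compare with the best procedure that knows the loss. Fix a class $\mathcal F$ and a family $\mathcal P$ of distributions satisfying Assumption 1. Define

$$
V_N(\phi)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathrm{Reg}_\phi(\widehat f;\mathcal F),\qquad
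\overline V_N(\phi)=\sup_{\chi\in\mathcal N_{1/2}(\phi)}V_N(\chi).
$$

The infimum is over all predictions based on $N$ observations. They may depend on $\phi$ and need not belong to $\mathcal F$.

**Theorem 3.** *For every such $\mathcal F$ and $\mathcal P$, and every $1\le J<n$, there exists a nonrandomized prediction $\widehat Y$ based on $n$ observations with the following property. For all $s>2+d/2$, $A\ge1$, $\phi\in\Phi(s,A)$ and $\eta\in(0,1)$,*

$$
\sup_{P\in\mathcal P}\mathrm{Reg}_\phi(\widehat Y;\mathcal F)\le(1-\eta)V_{n-J}(\phi)+\eta\overline V_{n-J}(\phi)+\frac CJ. \tag{4.2}
$$

*The constant $C$ depends only on $\sigma,\mathcal S,s,A$ and $\eta$.*

Both $\mathcal F$ and $\mathcal P$ may change with $n$. If

$$
JV_{n-J}(\phi)\to\infty\qquad\text{and}\qquad\overline V_{n-J}(\phi)=O\{V_{n-J}(\phi)\},
$$

then the worst-case regret of $\widehat Y$ is at most $\{1+o(1)\}V_{n-J}(\phi)$. The first condition excludes parametric rates. The second asks only that comparable losses have minimax regrets of no larger order. It is automatic under correct specification, where $\overline V_N(\phi)\le\frac32V_N(\phi)$. The next section verifies it for model averaging under misspecification.

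## 5 Optimality in model averaging

In this section $d=1$ and $n\ge2$. Let $\mathcal W$ be the simplex of weights on $M$ candidates.

We first define specialists for a compactly parametrized class $\mathcal F$. For a generator $\chi$, put

$$
\ell_\chi(y,p)=-\chi(p)-\chi'(p)(y-p),\qquad\lambda_\chi=\min_{\mathcal S}\chi''.
$$

Let $P_N$ average over the $N=n-J$ training observations. Let $f^{(1)}$ minimize $P_N\ell_\chi(Y,f)$ over $\mathcal F$. Let $f^{(2)}$ minimize

$$
P_N\big\{\ell_\chi(Y,f)-\lambda_\chi(f-f^{(1)})^2/8\big\}
$$

over $\mathcal F$. The specialist is

$$
\widehat f_\chi=(\chi')^{-1}\Big\{\frac{\chi'(f^{(1)})+\chi'(f^{(2)})}2\Big\}. \tag{5.1}
$$

The second fit guards against nonconvexity of the loss in the prediction.

### 5.1 Given candidate predictions

Suppose that the candidates were fitted on other data. We take their vector of predictions, $X=z\in\mathcal S^M$, as the predictor. The benchmark is $\mathcal F_M=\{z\mapsto w^\top z:w\in\mathcal W\}$, and $\mathcal P$ contains all distributions satisfying Assumption 1. Put

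$$
\rho_n=\begin{cases}M/n,&M\le\sqrt n,\\[2pt] \{n^{-1}\log(eM/\sqrt n)\}^{1/2},&M>\sqrt n.\end{cases}
$$

**Theorem 4.** *Let $2\le M\le e^n$.*

*(i) Use the universal menu, $J=\lfloor n/2\rfloor$, and the specialists (5.1) for $\mathcal F_M$. For every $\phi\in\Phi(s,A)$,*

$$
c\rho_n\le V_n(\phi)\le\sup_{P\in\mathcal P}\mathrm{Reg}_\phi(\widehat Y;\mathcal F_M)\le C\rho_n,
$$

*where $c,C>0$ depend only on $\sigma,\mathcal S,s$ and $A$.*

*(ii) If $M=M_n\to\infty$, there exists a sequence of nonrandomized predictions $\widetilde Y_n$, each based on $n$ observations, such that, for every $s>5/2$ and $A\ge1$,*

$$
\sup_{\phi\in\Phi(s,A)}\left|\frac{\sup_{P\in\mathcal P}\mathrm{Reg}_\phi(\widetilde Y_n;\mathcal F_M)}{V_n(\phi)}-1\right|\longrightarrow0. \tag{5.2}
$$

The numerator and denominator in (5.2) use the same sample size, and only the procedure in the denominator knows the loss. Part (ii) merges nearly minimax specialists. It is an existence result and does not identify the value of the minimax constant.

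### 5.2 Quasi-likelihood candidates

As in Zhang and Liu (2023), let candidate $m$ have a possibly misspecified density $f_{(m)}(y\mid x,\theta)$. Its prediction is $g_m(x,\theta)=\int yf_{(m)}(y\mid x,\theta)\,dy$.

**Assumption 2.** *We have $M\le n$. The parameter spaces $\Theta_m$ are compact, with uniformly bounded dimensions and diameters. For $\theta,\theta'\in\Theta_m$, $g_m(x,\theta)\in\mathcal S$ and*

$$
|g_m(x,\theta)-g_m(x,\theta')|\le\Lambda_m(x)|\theta-\theta'|,
$$

*where $\mathrm E\Lambda_m(X)^2$ is uniformly bounded.*

Probit and logit models with bounded predictors and parameters satisfy this assumption for a suitable $\mathcal S\subset(0,1)$. The benchmark

$$
\mathcal G_M=\Big\{\sum_mw_mg_m(\cdot,\theta_m):w\in\mathcal W,\ \theta_m\in\Theta_m\Big\}
$$

allows both weights and parameters to be tailored to the loss.

Let $\widehat\theta_m\in\Theta_m$ be any estimators based on all $n$ observations, such as the quasi-maximum likelihood estimators. Write

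$$
\widehat g_w=\sum_mw_mg_m(\cdot,\widehat\theta_m),\qquad R(w)=\mathrm E\{\widehat g_w(X_{n+1})-\mu(X_{n+1})\}^2.
$$

**Theorem 5.** *Let Assumptions 1 and 2 hold. Use the universal menu, $J=\lfloor n/2\rfloor$, and the specialists (5.1) for $\mathcal G_M$. For every smooth generator $\phi$,*

$$
\mathrm{Reg}_\phi(\widehat Y;\mathcal G_M)=O(M\log n/n). \tag{5.3}
$$

*If also $M\log n/n=o\{\inf_wR(w)\}$, then for every generator $\phi$, smooth or not,*

$$
\limsup_{n\to\infty}\frac{\mathrm ER_\phi(\widehat Y)}{\inf_{w\in\mathcal W}\mathrm ER_\phi(\widehat g_w)}\le1. \tag{5.4}
$$

Zhang and Liu (2023) require the oracle risk to dominate $M/\sqrt n$. Our rate condition is weaker, while our boundedness and tail conditions are stronger. When some candidate is correctly specified, (5.3) bounds the risk itself.

## 6 Conclusion

For a conditional mean in a compact convex set, with sub-Gaussian errors, loss-specific procedures can be merged into one prediction for all smooth, strongly convex Bregman divergences. The additive cost is $O(1/J)$ regardless of the benchmark class. For averaging a diverging number of given scalar predictions, with $\log M\le n$, even the leading minimax constant is preserved.

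The constants are large and have not been optimized, and we make no claim about small-sample performance. We also do not claim that the smoothness threshold is sharp. Kullback–Leibler risk with probabilities approaching zero or one, heavy-tailed errors, and dependent observations are not covered.

# Appendix

We write $Pg$ for the expectation of $g$ at a new observation. Constants $c$ and $C$ may change between occurrences.

## A Auxiliary lemmas

**Lemma 1.** *Let Assumption 1 hold. Let $\delta,a,b$ be fixed functions of $X$ with $0\le\delta\le1$ and $|a|,|b|\le5\delta$. Put $W=a+b^\top\varepsilon$. For $\beta\in(0,1]$ and $t>0$, with probability at least $1-e^{-t}$,*

$$
(P-P_J)W\le\beta P_J\delta^2+\frac{(72+25\sigma^2)t}{\beta J}.
$$

*Proof.* Put $u=\beta/(72+25\sigma^2)$. Assumption 1 gives $\mathrm E(e^{-uW-u\beta\delta^2}\mid X)\le e^Z$, where

$$
Z=-ua-u(\beta-25\sigma^2u/2)\delta^2.
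$$

The expression in parentheses lies in $[\beta/2,\beta]$, so $|Z|\le6u\delta\le1$. Since $e^Z\le1+Z+Z^2$,

$$
\log\mathrm Ee^Z\le-uPa-u(\beta/2-36u)P\delta^2\le-uPW.
$$

Thus $\mathrm E\exp\{u(PW-W-\beta\delta^2)\}\le1$. Independence and Markov's inequality give the result. □

**Lemma 2.** *Let $\phi\in\Phi(s,A)$ and $\eta\in(0,1/2]$. There are $\kappa>0$ and probability weights $\alpha_k$ on the universal menu such that*

$$
D_\phi=\sum_k\alpha_kD_{\kappa\phi_k}\ \text{ on }\mathcal S\times\mathcal S,\qquad \kappa\sum_k\alpha_kl_k^{13}\le C,
$$

*and $\kappa\phi_k\in\mathcal N_\eta(\phi)$ whenever $\alpha_k>0$. Here $C$ depends only on $\mathcal S,s,A$ and $\eta$.*

*Proof.* Choose $a>0$ with $2+da+d/2<s$. By the Cauchy–Schwarz inequality, $\sum_\nu|c_\nu||\nu|^{2+da}\le CA$. A function $\psi_j$ of frequency $\nu$ has $j\le C|\nu|^d$. Taking real parts of the Fourier series therefore gives, near $\mathcal S$,

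$$
\phi/\kappa=\text{constant}+\sum_ja_j\psi_j,\qquad a_j\ge0,\qquad\sum_jj^aa_j\le\frac12,
$$

where $\kappa$ depends only on $d,s,A$. The series and its first two derivatives converge uniformly. With $\lambda=1/(\kappa A)$, we have $\lambda I\preceq\nabla^2\phi/\kappa\preceq I/2$ on $\mathcal S$.

Fix a rational $r\in(0,\eta\lambda/2]$ and an integer $j_0$ with $j_0^{-a}\le r$. Then $r\le\lambda/4\le1/8$ and $\sum_{j>j_0}a_j\le r/2$. Round $a_1,\dots,a_{j_0}$ down to multiples of $r/(2j_0)$, and let $\chi$ be the resulting finite sum. This gives

$$
\phi/\kappa=\text{constant}+\chi+\sum_jb_j\psi_j,\qquad0\le b_j\le a_j,\qquad\sum_jb_j\le r.
$$

Hence $(\lambda-r)I\preceq\nabla^2\chi\preceq(1/2+r)I$ on $\mathcal S$, so $(\chi,r)=(\chi_i,r_i)$ for some $i$. Only finitely many $i$ arise as $\phi$ ranges over $\Phi(s,A)$.

Increase $b_1$ and $b_2$ equally until $\sum_jb_j=r$. The series is unchanged because $\psi_2=-\psi_1$. Put $\alpha_{(i,j)}=b_j/r$, and give all other items weight zero. Then $\phi$ and $\sum_k\alpha_k\kappa\phi_k$ differ by a constant, which proves the identity. Moreover,

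$$
\|\nabla^2\phi_{(i,j)}-\nabla^2\phi/\kappa\|\le2r\le\eta\lambda,
$$

which proves the neighborhood claim. Finally, $l_{(i,j)}\le C+2\log j$ and $\sum_jj^a\alpha_{(i,j)}\le C$. □

**Lemma 3.** *Let $\chi_1,\dots,\chi_b$ be generators and let $f_1,\dots,f_b\in\mathcal S$. Let $q$ minimize $G(y)=\sum_iD_{\chi_i}(y,f_i)$ over $\mathcal S$. Then*

$$
D_{\chi_1+\dots+\chi_b}(y,q)\le G(y)-G(q)\le G(y)\qquad\text{for all }y\in\mathcal S.
$$

*Proof.* The function $G$ differs from $\sum_i\chi_i$ by an affine function. Hence

$$
G(y)-G(q)=D_{\chi_1+\dots+\chi_b}(y,q)+\nabla G(q)^\top(y-q).
$$

The last term is nonnegative by optimality of $q$, and $G(q)\ge0$. □

**Lemma 4.** *Let $d=1$, let Assumption 1 hold, and let $n/2\le N\le n$. The specialist (5.1) has regret at most $C\rho_n$ for $\mathcal F_M$ with $2\le M\le e^n$. Under Assumption 2, it has regret at most $CM\log n/n$ for $\mathcal G_M$. The constants depend on $\chi$ only through positive lower and upper bounds on $\chi''$.*

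*Proof.* Rescale so that $\max_{\mathcal S}\chi''=1$, and write $\lambda=\lambda_\chi$. Fix $f^*$ in the class $\mathcal F$. Put

$$
g_1=f^{(1)}-f^*,\qquad g_2=f^{(2)}-f^*,\qquad g_3=f^{(1)}-f^{(2)}.
$$

Define $G=\sum_{j=1}^3\Gamma_j(g_j)$, where

$$
\Gamma_1(g)=\Gamma_2(g)=\tfrac12\{\ell_\chi(Y,f^*+g)-\ell_\chi(Y,f^*)\},\qquad\Gamma_3(g)=-\lambda g^2/8.
$$

The prediction (5.1) is the minimizer in Lemma 3 for $\chi_1=\chi_2=\chi/2$. The minimum value there is at least $\lambda g_3^2/8$. Therefore $R_\chi(\widehat f_\chi)-R_\chi(f^*)\le PG$.

The definitions of the two fits, together with $g_2^2\le2g_1^2+2g_3^2$, give

$$
P_NG\le-\frac\lambda{16}P_N(g_1^2+g_3^2)\le-2a\sum_{j=1}^3P_Ng_j^2,\qquad a=\frac{\lambda}{96}.
$$

Consequently,

$$
PG\le\sum_{j=1}^3\big[(P-P_N)\{\Gamma_j(g_j)+ag_j^2\}-a(P+P_N)g_j^2\big]. \tag{A.1}
$$

We symmetrize as in Liang et al. (2015). Take the supremum in each summand, replace $P$ by an independent sample, and exchange paired observations using independent random signs $\epsilon_i$. The last term is invariant under these exchanges. Each summand thus has expectation at most

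$$
2\,\mathrm E\sup_gP_N\big[\epsilon\{\Gamma_j(g)+ag^2\}-ag^2\big].
$$

The function in braces is $2(1+|\varepsilon|)$-Lipschitz in $g$.

We now use the contraction inequality of Meir and Zhang (2003, Lemma 5). If $|u_i(g)-u_i(g')|\le|v_i(g)-v_i(g')|$ for all $i,g,g'$, then, for any function $H$,

$$
\mathrm E_\epsilon\sup_g\Big\{H(g)+\sum_i\epsilon_iu_i(g)\Big\}\le\mathrm E_\epsilon\sup_g\Big\{H(g)+\sum_i\epsilon_iv_i(g)\Big\}.
$$

Since $f^*$ was arbitrary, (A.1) shows that the regret is at most $6\Omega$, where

$$
\Omega=\mathrm E\sup_{g\in\mathcal F-\mathcal F}P_N(2\zeta g-ag^2),\qquad\zeta_i=\epsilon_i(1+|\varepsilon_i|).
$$

Given the predictors, the $\zeta_i$ are independent, centered and uniformly sub-Gaussian. For small $c>0$ and fixed $g$, it follows that $\mathrm E\exp\{cN P_N(2\zeta g-ag^2)\}\le1$. Hence, for any finite set $\mathcal H$,

$$
\mathrm E\max_{g\in\mathcal H}P_N(2\zeta g-ag^2)\le C\log|\mathcal H|/N. \tag{A.2}
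$$

Consider $\mathcal F_M$. Maximization over the linear span of the candidates gives the squared length of a projection of $(\zeta_i)$ of rank at most $M$, divided by $aN$. Thus $\Omega\le CM/N$, which handles $M\le\sqrt n$.

For $M>\sqrt n$, use Maurey's sampling argument. Given $g=(w-w')^\top z$, replace $w$ and $w'$ by the frequencies of $h$ independent draws from each. The resulting $\widetilde g$ has pointwise mean $g$ and variance at most $2/h$. It belongs to a fixed set of size at most $\binom{M+h-1}{h}^2$. By (A.2),

$$
\Omega\le\frac Ch+\frac{Ch}{N}\log\{e(1+M/h)\}.
$$

Take $h=\lceil1/\rho_n\rceil$ and put $L=\log(eM/\sqrt n)$. Then $h\le C/\rho_n$ and $M/h\le(M/\sqrt n)\sqrt L$. The logarithm is at most $CL$, so $\Omega\le C\rho_n$.

For $\mathcal G_M$, take $n^{-2}$-nets of each $\Theta_m$, and of $\mathcal W$ in the $\ell_1$ norm. Their product has log-cardinality at most $CM\log n$. It approximates every element of $\mathcal G_M$ within $n^{-2}\{1+\max_m\Lambda_m(x)\}$. Since $\mathrm E\max_m\Lambda_m(X)\le C\sqrt M$, this changes $\Omega$ by at most $C/n$. Inequality (A.2) finishes the proof. □

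## B Proofs of the theorems

**Proof of Theorem 1:** Condition on the training sample, so that the specialists are fixed functions.

*Properties of a move.* By (3.1), the map $y\mapsto y-\nabla\phi_k(y)/(2l_k)$ is $(1-\gamma_k)$-Lipschitz on $\mathcal S$. Projection is nonexpansive, so pointwise

$$
|T_kp-T_kp'|\le(1-\gamma_k)|p-p'|,\qquad T_k\widehat f_k=\widehat f_k. \tag{B.1}
$$

Put $\Delta=\nabla\phi_k(\widehat f_k)-\nabla\phi_k(p)$. Since $\mu\in\mathcal S$,

$$
|\mu-p|^2-|\mu-T_kp|^2\ge\frac{(\mu-p)^\top\Delta}{l_k}-\frac{|\Delta|^2}{4l_k^2}.
$$

The definition of the divergence gives

$$
(\mu-p)^\top\Delta=D_{\phi_k}(\mu,p)-D_{\phi_k}(\mu,\widehat f_k)+D_{\phi_k}(p,\widehat f_k).
$$

Also, $|\Delta|\le|\widehat f_k-p|$ and $D_{\phi_k}(p,\widehat f_k)\ge|\widehat f_k-p|^2/(2l_k)$. Define

$$
\Psi_k(p)=|Y-p|^2-|Y-T_kp|^2-\frac{\gamma_k}2|\widehat f_k-p|^2.
$$

Taking expectations in the preceding relations yields

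$$
R_{\phi_k}(p)-R_{\phi_k}(\widehat f_k)\le l_kP\Psi_k(p). \tag{B.2}
$$

*A bound for all sequences of moves.* Consider any finite sequence of items $k_0,k_1,\dots,k_j$ with $j\ge1$. Abbreviate $l_{k_i},\gamma_{k_i},\widehat f_{k_i},T_{k_i}$ to $l_i,\gamma_i,f_i,T_i$, and write $\Psi=\Psi_{k_0}$. Put

$$
\pi_j=\prod_{i=1}^j(1-\gamma_i),\qquad L_j=\sum_{i=1}^jl_i,\qquad\delta_j=|f_j-f_{j-1}|,
$$

with $\pi_0=1$ and $L_0=0$. Define

$$
q_0=f_0,\qquad q_1=f_1,\qquad q_j=T_1\cdots T_{j-1}f_j\quad(j\ge2).
$$

For $j\ge2$, (B.1) gives $q_{j-1}=T_1\cdots T_{j-1}f_{j-1}$. Hence $|q_j-q_{j-1}|\le\pi_{j-1}\delta_j$ for every $j\ge1$.

Substituting $Y=\mu+\varepsilon$ splits $\Psi(p)$ into a part free of $\varepsilon$, which is 5-Lipschitz in $p$, and the part $2\varepsilon^\top(T_0p-p)$. Lemma 1 therefore applies to $\{\Psi(q_j)-\Psi(q_{j-1})\}/\pi_{j-1}$, with $\delta=\delta_j$. Use

$$
\beta_j=\gamma_0\min(\gamma_{j-1},\gamma_j)/16
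$$

and confidence parameter $t+l_0+L_j$. By (3.1), the sum of $e^{-l_0-L_j}$ over all finite sequences is at most $\sum_{j\ge1}2^{-j-1}<1$. Thus, with probability at least $1-e^{-t}$, every sequence satisfies

$$
(P-P_J)\{\Psi(q_j)-\Psi(q_{j-1})\}\le\pi_{j-1}\Big\{\beta_j\|\delta_j\|_J^2+\frac{C(t+l_0+L_j)}{\beta_jJ}\Big\}. \tag{B.3}
$$

We work on this event.

*The stopping condition.* Let $k_0$ be any item. Let $k_1,\dots,k_\tau$ be the items used by the procedure in reverse order, with $k_\tau$ the starting item. Put $p_\tau=f_\tau$ and $p_j=T_jp_{j+1}$ for $1\le j<\tau$. Then $\widehat Y=p_1=q_\tau$.

Define $e_j=f_j-p_{j+1}$ for $0\le j<\tau$, and $e_\tau=0$. Also define

$$
\omega_0=1,\qquad\omega_j=\gamma_j\pi_{j-1}=\pi_{j-1}-\pi_j\ \ (j\ge1),\qquad B^2=\sum_{j=1}^\tau\omega_jl_j^{14}.
$$

By (3.4), the final penalty is $\frac14\sum_{j=1}^\tau\omega_j\|e_j\|_J^2+B^2/J$. A move with item $k_0$ cannot lower the final criterion by more than $1/J$. Rearranging that inequality gives

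$$
P_J\Psi(\widehat Y)\le\frac{1+\gamma_0l_0^{14}-\gamma_0B^2}J-\frac{\gamma_0}4\sum_{j=0}^\tau\omega_j\|e_j\|_J^2. \tag{B.4}
$$

By (B.1), $|f_j-p_j|\le|e_j|$, so $\delta_j\le|e_{j-1}|+|e_j|$. Since $\pi_{j-1}\gamma_{j-1}\le\omega_{j-1}$,

$$
\sum_{j=1}^\tau\pi_{j-1}\beta_j\|\delta_j\|_J^2\le\frac{\gamma_0}4\sum_{j=0}^\tau\omega_j\|e_j\|_J^2.
$$

Now sum (B.3) over $j=1,\dots,\tau$, use $\Psi(q_0)=0$, and add (B.4). The terms in $\|e_j\|_J^2$ cancel. As $L_j\ge1$, we obtain

$$
J\,P\Psi(\widehat Y)\le1+\gamma_0l_0^{14}-\gamma_0B^2+\frac{C(t+l_0)}{\gamma_0}\,\Sigma, \tag{B.5}
$$

where $\Sigma=\sum_{j=1}^\tau\pi_{j-1}(l_{j-1}^2+l_j^2)L_j$.

*The remaining sum.* All sums below run from 1 to $\tau$. Use $L_j=L_{j-1}+l_j$, the inequality $l_{j-1}^2l_j\le l_{j-1}^3+l_j^3$, and the monotonicity of $\pi_j$. They give

$$
\Sigma\le l_0^3+4\sum_j\pi_{j-1}l_j^2L_j=l_0^3+8\sum_j\omega_jl_j^4L_j.
$$

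Summation by parts gives

$$
\sum_j\omega_jL_j^2\le\sum_j\pi_{j-1}(L_j^2-L_{j-1}^2)\le4\sum_j\omega_jl_j^3L_j.
$$

Since $\sum_j\omega_j\le1$, the Cauchy–Schwarz and Hölder inequalities imply

$$
\Big(\sum_j\omega_jL_j^2\Big)^{1/2}\le4\Big(\sum_j\omega_jl_j^6\Big)^{1/2}\le4B^{3/7},\qquad\Big(\sum_j\omega_jl_j^8\Big)^{1/2}\le B^{4/7}.
$$

Therefore $\Sigma\le l_0^3+32B$. Insert this bound in (B.5) and maximize over $B$:

$$
J\,P\Psi(\widehat Y)\le C\{l_0^{12}+l_0^6(t+l_0)^2\}\le Cl_0^{12}(1+t)^2.
$$

Together with (B.2), this proves the theorem. □

**Proof of Theorem 2:** Put

$$
U=\sup_kl_k^{-13}\{R_{\phi_k}(\widehat Y)-R_{\phi_k}(\widehat f_k)\}_+.
$$

Integrating the tail bound in Theorem 1 gives $\mathrm EU\le C/J$. With $\kappa$ and $\alpha_k$ from Lemma 2,

$$
R_\phi(\widehat Y)\le\sum_k\alpha_kR_{\kappa\phi_k}(\widehat f_k)+CU,\qquad
\inf_{f\in\mathcal F}R_\phi(f)\ge\sum_k\alpha_k\inf_{f\in\mathcal F}R_{\kappa\phi_k}(f).
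$$

Subtracting and taking expectations yields

$$
\mathrm{Reg}_\phi(\widehat Y;\mathcal F)\le\sum_k\alpha_k\mathrm{Reg}_{\kappa\phi_k}(\widehat f_k;\mathcal F)+C/J. \tag{B.6}
$$

Every $\kappa\phi_k$ with positive weight belongs to $\mathcal N_\eta(\phi)$, so (4.1) follows. □

**Proof of Theorem 3:** The function $V_N$ is positively homogeneous. It is also subadditive. Given procedures for $\chi_1$ and $\chi_2$, pool their predictions pointwise by Lemma 3. The pooled risk under $\chi_1+\chi_2$ is at most the sum of the two risks. The benchmark risk is at least the sum of the two benchmark risks. Hence

$$
V_N(\chi_1+\chi_2)\le V_N(\chi_1)+V_N(\chi_2).
$$

Put $N=n-J$. For each item of the universal menu, choose a specialist with worst-case regret at most $V_N(\phi_k)+1/J$. These choices define $\widehat Y$ without reference to $\phi$.

Given $\phi$ and $\eta$, apply Lemma 2 with $\eta/2$. Whenever $\alpha_k>0$,

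$$
\kappa\phi_k=(1-\eta)\phi+\eta\widetilde\phi_k,\qquad\widetilde\phi_k=\phi+(\kappa\phi_k-\phi)/\eta\in\mathcal N_{1/2}(\phi).
$$

Thus $V_N(\kappa\phi_k)\le(1-\eta)V_N(\phi)+\eta\overline V_N(\phi)$. Substitution in (B.6) proves (4.2). □

**Proof of Theorem 4:** The upper bound in (i) follows from Theorem 2 with $\eta=1/2$ and Lemma 4.

*Lower bound.* We give a version of the argument of Tsybakov (2003). Write $\mathcal S=[y_0-a,y_0+a]$. Let the coordinates of $z$ be independent and uniform on its two endpoints. Let $Y=w^\top z+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2)$. The benchmark risk is zero, so regret is at least $(2A)^{-1}$ times mean squared error.

For an integer $1\le h\le M/2$, form $h$ disjoint blocks of $b=\lfloor M/h\rfloor$ indices. Choose one index uniformly and independently from each block. Give each chosen index weight $u/h$, and add weight $1-u$ to the first candidate, where

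$$
u^2=\min\Big\{1,\frac{\sigma^2h^2\log b}{8na^2}\Big\}.
$$

Two choices that differ in $j$ blocks give regression functions at squared $L^2$ distance $2a^2u^2j/h^2$. If they differ in one block, their sample distributions have Kullback–Leibler divergence at most $(\log b)/8$.

Even when the other blocks are known, any estimator misidentifies a given block's index with probability at least $1/5$. This follows from Fano's inequality for $b\ge3$ and from Pinsker's inequality for $b=2$. Rounding a prediction to the nearest of these regression functions at most doubles its $L^2$ error. Hence

$$
V_n(\phi)\ge cu^2/h\ge c\min\{1/h,\ h\log b/n\}.
$$

For $M\le\sqrt n$, take $h=\lfloor M/2\rfloor$. Otherwise, put $L=\log(eM/\sqrt n)$ and take $h=\max\{1,\lfloor\frac12\sqrt{n/L}\rfloor\}$. Then $b\ge\max\{2,M/\sqrt n\}$, so $\log b\ge L/3$. Since $L\le2n$, both cases give $V_n(\phi)\ge c\rho_n$.

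*The cost of the validation sample.* We claim that, for $J<n/2$,

$$
V_{n-J}(\phi)\le\frac{V_n(\phi)}{1-2J/n}+Ce^{-2J^2/n}. \tag{B.7}
$$

Put $\vartheta=1-2J/n$ and $z_0=(y_0,\dots,y_0)$. For $P\in\mathcal P$, define $P'$ as follows. With probability $1-\vartheta$, return $(z_0,y_0)$. Otherwise draw from $P$, and replace the outcome by $y_0$ if $z=z_0$. Then $P'\in\mathcal P$.

Take a procedure with worst-case regret at most $V_n(\phi)+\delta$, where $\delta>0$. Run it on $n$ observations from $P'$ and reset its prediction at $z_0$ to $y_0$. Resetting cannot increase its risk under $P'$. Every benchmark prediction also equals $y_0$ at $z_0$, and away from $z_0$ we have $P'=\vartheta P$. The resulting regret, evaluated under $P$, is therefore at most $\{V_n(\phi)+\delta\}/\vartheta$.

We can simulate this procedure with $n-J$ observations from $P$ and $n$ coin tosses, unless a Binomial$(n,\vartheta)$ variable exceeds $n-J$. By Hoeffding's inequality, this event has probability at most $e^{-2J^2/n}$. On that event, predict $y_0$. As $D_\phi$ is bounded, this adds at most $Ce^{-2J^2/n}$ to the regret.

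Finally, pool over the finitely many coin patterns by Lemma 3, giving each pattern the generator $\phi$ multiplied by its probability. This removes the randomization without increasing risk. Letting $\delta\to0$ proves (B.7).

*Proof of (ii).* We have $n\rho_n\ge\min(M,\sqrt n)\to\infty$ and $\rho_n\le\sqrt2$. For large $n$, take $J=\lceil n(n\rho_n)^{-1/4}\rceil$. Then

$$
J/n\to0,\qquad J\rho_n\to\infty,\qquad J^2/n\ge c\sqrt n.
$$

Let $\widetilde Y_n$ be the prediction in Theorem 3. Lemma 4 gives $\overline V_{n-J}(\phi)\le C\rho_n$, where $C$ does not depend on $\eta$. By (4.2) and (B.7), for each fixed $\eta$,

$$
\sup_{P\in\mathcal P}\mathrm{Reg}_\phi(\widetilde Y_n;\mathcal F_M)\le\{1+o(1)\}V_n(\phi)+C\eta\rho_n+o(\rho_n),
$$

uniformly over $\Phi(s,A)$. Divide by $V_n(\phi)\ge c\rho_n$, let $n\to\infty$, and then let $\eta\to0$. The ratio is always at least one by the definition of $V_n$, which proves (5.2). □

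**Proof of Theorem 5:** Theorem 2 and Lemma 4 give (5.3). Every realization of $\widehat g_w$ belongs to $\mathcal G_M$. For a smooth generator $\chi$, it follows that

$$
\mathrm ER_\chi(\widehat Y)\le\inf_w\mathrm ER_\chi(\widehat g_w)+O(M\log n/n).
$$

Since $\mathrm ER_\chi(\widehat g_w)\ge\lambda_\chi R(w)/2$, the rate condition gives (5.4) for $\chi$.

Now let $\phi$ be any generator and let $\eta\in(0,1)$. Uniform polynomial approximation of $\phi''$ gives a polynomial generator $\chi$ with $\phi\in\mathcal N_\eta(\chi)$. The upper limit in (5.4) is then at most $(1+\eta)/(1-\eta)$. Let $\eta\to0$. □
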